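\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bd}{\hat{\boldsymbol{\delta}}}

\title{\bf An Elementary Proof of Asymptotic Normality for Two-Step Expected Shortfall Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model for expected shortfall can be fitted by inserting a preliminary quantile estimate into a joint loss for the quantile and the expected shortfall. The main theorem of Peng and Wang (2022) gives the normal limit of this two-step estimator. We give a short, self-contained proof for the whole class of losses and for any $\sqrt n$-consistent first step. One elementary inequality yields consistency, the rate of convergence and the quadratic approximation of the objective. The proof needs no equicontinuity theorem, no expansion of the conditional distribution, no Hessian and no additional moment. Since the moment conditions of the theorem are local, the minimizer has to be taken in the neighborhood where they hold. An example shows that the statement is false without this convention.
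\end{abstract}

\section{Introduction}\label{sec:intro}

Expected shortfall (ES) is the mean of an outcome over the tail cut off by a given quantile. It describes how severe the bad outcomes are, and in applications one often wants to know how it varies with covariates. No loss function elicits ES alone \citep{gneiting}, but \citet{fz} found the losses that elicit it together with the quantile. \citet{db} built a regression method on these losses and derived its limit theory on a compact parameter space.

\citet{pw} estimate the quantile coefficients first and then minimize the joint loss in the ES coefficients only. Their Theorem 1 states that the resulting estimator is asymptotically normal, with a covariance unaffected by the first step. Their argument expands the estimating equation and uses three lemmas. The first treats the Hessian. The second obtains stochastic equicontinuity from the empirical process theory of \citet{dmr}. The third expands conditional expectations by means of the conditional density. The Taylor remainder is taken to be negligible, which presupposes consistency. Moreover, the Hessian contains a derivative of the weight function on which no moment condition is imposed.

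The closest related results concern a least squares second step, introduced by \citet{barendse}. \citet{htz} analyzed that estimator in growing dimension, and \citet{cth} recently treated an autoregressive version, again through stochastic equicontinuity. Those results do not cover the nonconvex losses considered here. General theory for Lipschitz criteria \citep[Theorem 5.23]{vdv} avoids the Hessian, but it takes consistency as an input and rests on a bracketing maximal inequality and a peeling argument.

We work directly with the objective and use two simple facts. First, the quantile estimate enters through a piecewise linear function. Its error can therefore be factored out exactly, as in the identity of \citet{knight}, and the remaining factor vanishes by the law of large numbers. Second, each loss depends on the ES coefficients through a single linear index. Its noise term can therefore be compared with a linear function, for which a quadratically penalized supremum is explicit. The comparison is the contraction argument of \citet[Theorem 4.12]{lt}, in the form used by \citet{mz}, and the quadratic penalty is the offset device of \citet{lrs}. Our contribution is to combine these known ideas into a short proof. Both facts are proved below, and the only probabilistic limit theorems we quote are the law of large numbers and the central limit theorem for i.i.d.\ vectors.

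Section \ref{sec:method} sets out the model and the theorem, explains which minimizer is meant, and records a consequence for the score test. Section \ref{sec:conclusion} concludes. The Appendix contains the moment conditions and the proofs.

\section{Proposed Approach}\label{sec:method}

\subsection{Joint regression model}

Let $Y$ be a response, $\X\in\mathbb R^p$ a covariate vector and $\tau\in(0,1)$ a fixed level. The conditional quantile and ES are assumed to be linear:
\[
Q_\tau(Y|\X)=\X'\bt_0^q,\qquad
ES_\tau(Y|\X)=\tau^{-1}\int_0^\tau Q_s(Y|\X)\,ds=\X'\bt_0^e .
\]
Write $u^q=Y-\X'\bt_0^q$, and define the surrogate response \citep[cf.][]{barendse}
\[
V(\bt^q)=\X'\bt^q-\tau^{-1}(\X'\bt^q-Y)_+ .
\]
In this notation the joint loss of \citet{fz} is
\begin{align*}
&\{I(Y\le\X'\bt^q)-\tau\}G_1(\X'\bt^q)-I(Y\le \X'\bt^q)G_1(Y)+a(Y)\\
&\qquad+G_2(\X'\bt^e)\{\X'\bt^e-V(\bt^q)\}-\mathcal G_2(\X'\bt^e),
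\end{align*}
where $G_2=\mathcal G_2^{(1)}$. Throughout we put $g=G_2^{(1)}$.

\subsection{Two-step estimation}

Given a first-step estimator $\hat\bt^q$, let $\hat V_i=V_i(\hat\bt^q)$. The two-step estimator $\hat\bt^e$ minimizes
\begin{equation}\label{eq:obj}
\sum_{i=1}^n\big\{G_2(\X_i'\bt^e)(\X_i'\bt^e-\hat V_i)-\mathcal G_2(\X_i'\bt^e)\big\}.
\end{equation}
As usual, $\bt_0^e$ is an interior point of the parameter space $\Theta^e$. The hypotheses are those of \citet{pw}.

\begin{enumerate}
\item[A1] $E(\X\X')$ is a positive definite matrix.
\item[A2] The pairs $(Y_i,\X_i)$ are i.i.d.\ copies of $(Y,\X)$. Given $\X$, the response has a finite second moment and a continuous density that is positive and bounded near $\X'\bt_0^q$.
\item[A3] $G_1\in C^2$ is increasing, $\mathcal G_2\in C^3$, $G_2>0$ and $g>0$. The variables $G_1(Y)$ and $a(Y)$ are integrable.
\item[A4] $\sqrt n(\hat\bt^q-\bt_0^q)=O_p(1)$.
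\end{enumerate}

Let $U_r=\{\bt^e\in\Theta^e:\|\bt^e-\bt_0^e\|\le r\}$. The moment conditions ($\mathcal M$-1), listed in Section \ref{sec:moments}, are imposed on $U_c$ for a given $c>0$, which need not be small. We take $U_c$ to be compact and convex. This is automatic if $\Theta^e$ is closed and convex, for instance $\mathbb R^p$, and otherwise it holds after decreasing $c$.

\begin{theorem}\label{thm:main}
Assume A1--A4 and ($\mathcal M$-1). Let $\hat\bt^e$ minimize \eqref{eq:obj} over $U_c$ with probability tending to one. Then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\bt^e-\bt_0^e)\overset{d}{\to}N(\mathbf 0,\Lambda^{-1}\Omega\Lambda^{-1}),
\end{equation}
where, with $\psi=\mathrm{Var}(u^q\,|\,u^q\le0,\X)$ and $\phi=\X'\bt_0^q-\X'\bt_0^e$,
\[
\Lambda=E\{\X\X'g(\X'\bt_0^e)\},\qquad
\Omega=E\Big[\X\X'g^2(\X'\bt_0^e)\Big\{\frac1\tau\psi+\frac{1-\tau}{\tau}\phi^2\Big\}\Big].
\]
In particular, a minimizer $\hat\bt^e$ over all of $\Theta^e$ satisfies \eqref{eq:clt} if and only if $P(\hat\bt^e\in U_c)\to1$.
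\end{theorem}

Consistency is part of the conclusion. If $\Theta^e$ is compact and convex and the moment conditions hold over all of it, we may take $U_c=\Theta^e$, and the theorem applies to the global minimizer with nothing further to check.

\citet{pw} leave the domain of minimization unspecified, and their expansion treats $\hat\bt^e$ as already close to $\bt_0^e$. By its last sentence, Theorem \ref{thm:main} covers every case in which their conclusion is true under their hypotheses. The next result shows that the reference to $U_c$ cannot be deleted. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:example}
There is a model with $p=1$ and $\bt_0^e=-1$ that satisfies A1--A3 and ($\mathcal M$-1) with $c=1/2$, and has the following property. For any first step satisfying A4, with probability at least $1/64-o(1)$, every minimizer of \eqref{eq:obj} over $\mathbb R$ or over $[-2,2]$ is positive.
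\end{theorem}

\begin{remark}
The proof of Theorem \ref{thm:main} uses less than is assumed. The function $g$ only needs to be positive and continuous. The density condition in A2 can be replaced by $P(u^q=0)=0$. Only two of the moments in ($\mathcal M$-1) are used. On the other hand, we use A4 as stated. \citet{pw} remark after their theorem that a slower first step may be allowed, and we do not pursue that extension.
\end{remark}

\subsection{Consequence for the score test}

Split $\X=(\mathbf W',\mathbf Z')'$, and consider the hypothesis $H_0$ that the ES coefficient $\bt_2^e\in\mathbb R^{p_2}$ of $\mathbf Z$ is zero. Put $\hat g_i=g(\X_i'\hat\bt^e)$, $\hat\Lambda=n^{-1}\sum_i\hat g_i\X_i\X_i'$ and $A=(-\hat\Lambda_{21}\hat\Lambda_{11}^{-1},\,I)$. Let $\check\bt_1^e$ be the estimator under $H_0$, and let $\hat\Omega$ estimate $\Omega$. The score statistic of \citet{pw} can be written as
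\[
T_n=S_n'(A\hat\Omega A')^{-1}S_n,\qquad
S_n=n^{-1/2}\sum_{i=1}^n\hat g_iA\X_i(\mathbf W_i'\check\bt_1^e-\hat V_i).
\]
We have $A\hat\Lambda=(0,C)$ with $C=\hat\Lambda_{22}-\hat\Lambda_{21}\hat\Lambda_{11}^{-1}\hat\Lambda_{12}$, and an interior minimizer of \eqref{eq:obj} satisfies $\sum_i\hat g_i\X_i\hat V_i=n\hat\Lambda\hat\bt^e$. Hence $S_n=-\sqrt n\,C\hat\bt_2^e$ and, whenever the inverses exist,
\[
T_n=n\,(\hat\bt_2^{e})'\big\{(\hat\Lambda^{-1}\hat\Omega\hat\Lambda^{-1})_{22}\big\}^{-1}\hat\bt_2^e .
\]
Thus $T_n$ equals the Wald statistic of the two-step estimator. If the covariance estimate in braces is consistent and its limit is nonsingular, the $\chi^2_{p_2}$ limit under $H_0$ follows at once from Theorem \ref{thm:main}. Covariance estimation and local alternatives are not treated here.

\section{Conclusion}\label{sec:conclusion}

The normal limit of the two-step ES estimator follows from an exact factorization of the first-step error and one contraction inequality. Applied on the whole neighborhood $U_c$, the inequality gives the $\sqrt n$ rate directly. Applied on a neighborhood of radius $O(n^{-1/2})$, it reduces the objective to a quadratic. The argument relies on independent observations and a linear ES model, so dynamic or nonlinear specifications would need further work.

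\section{Appendix}

\subsection{Finite moment conditions}\label{sec:moments}

Define the following functions of $\X$, for $0<r\le c$:
\[
\bar g=\max_{\bt^e\in U_c}g(\X'\bt^e),\qquad
\underline g=\min_{\bt^e\in U_c}g(\X'\bt^e),\qquad
w_r=\max_{\bt^e\in U_r}|g(\X'\bt^e)-g(\X'\bt_0^e)|.
\]
Since $g$ is positive and continuous, $0<\underline g\le\bar g$, $w_r\le\bar g$, and $w_r\to0$ as $r\to0$.

\begin{enumerate}
\item[($\mathcal M$-1)] The variables $\|\X\|^4\bar g^2$ and $\|\X\|^2\bar g^2Y^2$ are integrable. So are $|G_1(Y)|$, $|a(Y)|$, $\|\X\|^2\bar g$, $\|\X\|\bar g|Y|$, $\|\X\|^3\bar g^2|Y|$, $\|\X\|^2\sup|G_1^{(1)}(\X'\bt^q)G_2(\X'\bt^e)|$ and, for $j=1,2$, $\|\X\|^j\bar g^j$ and $\|\X\|^j\sup|G_1^{(1)}(\X'\bt^q)|^j$. The suprema are over parameters within distance $c$ of their true values.
\end{enumerate}

Only the first sentence is needed. Let
\[
\varepsilon=V(\bt_0^q)-\X'\bt_0^e=\phi+\tau^{-1}u^qI(u^q\le0).
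\]
Since $|\varepsilon|$ is at most a constant times $\|\X\|+|Y|$, both $\|\X\|^2\bar g$ and $\|\X\|^2\bar g^2\varepsilon^2$ are integrable. The following expectations are therefore finite for $r\le c$, and by dominated convergence
\begin{equation}\label{eq:dct}
E(\|\X\|^2w_r)\to0,\qquad v(r):=E(\|\X\|^2w_r^2\varepsilon^2)\to0\qquad\text{as }r\to0.
\end{equation}

\subsection{Proofs of Theorems}

A subscript $i$ denotes evaluation at $(Y_i,\X_i)$. Put $e_i=\X_i'\bt_0^e$ and $d_i=\hat V_i-V_i(\bt_0^q)$, so that $\hat V_i=e_i+\varepsilon_i+d_i$. The model and A2 give $P(u^q\le0\,|\,\X)=\tau$ and $E(u^q\,|\,u^q\le0,\X)=-\phi$. Hence $E(\varepsilon|\X)=0$ and $E(\varepsilon^2|\X)=\tau^{-1}(\psi+\phi^2)-\phi^2$. By the central limit theorem,
\begin{equation}\label{eq:score}
\bxi_n:=n^{-1/2}\sum_{i=1}^ng(e_i)\X_i\varepsilon_i\overset d\to N(\mathbf 0,\Omega).
\end{equation}
We need two lemmas, one for the terms $d_i$ and one for the terms $\varepsilon_i$.

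\begin{lemma}\label{lem:first}
Under the assumptions of Theorem \ref{thm:main}, $|d_i|\le\kappa_n\|\X_i\|/\sqrt n$ for all $i$, where $\kappa_n=O_p(1)$. Moreover, $n^{-1/2}\sum_ig(e_i)\X_id_i=o_p(1)$.
\end{lemma}

\begin{proof}
Let $\bd=\hat\bt^q-\bt_0^q$. Integrating the slope of the piecewise linear function $V_i$ gives
\[
d_i=(1-J_i/\tau)\,\X_i'\bd,\qquad J_i=\int_0^1I(u_i^q\le s\X_i'\bd)\,ds\in[0,1].
\]
The first claim follows with $\kappa_n=\sqrt n\|\bd\|/\tau$. The sum in the second claim equals
\[
\Big\{\frac1n\sum_{i=1}^ng(e_i)\X_i\X_i'(1-J_i/\tau)\Big\}\sqrt n\,\bd .
\]
With $I(u_i^q\le0)$ in place of $J_i$, the matrix in braces is an average of i.i.d.\ centered terms, hence $o_p(1)$. On the event $\|\bd\|\le n^{-1/4}$, whose probability tends to one, this replacement changes the matrix in norm by at most
\[
\frac1{\tau n}\sum_{i=1}^ng(e_i)\|\X_i\|^2I(|u_i^q|\le n^{-1/4}\|\X_i\|).
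\]
The mean of this bound tends to zero by dominated convergence, since $P(u^q=0)=0$. Now apply A4.
\end{proof}

\begin{lemma}\label{lem:contraction}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered variables with finite variances, and let $H\subset\mathbb R^p$ be compact. Suppose that nonrandom functions $f_i$ and vectors $\bb_i$ satisfy $|f_i(\h)-f_i(\kk)|\le|\bb_i'(\h-\kk)|$ for all $\h,\kk\in H$. Then, for every $\lambda>0$,
\[
E\sup_{\h\in H}\Big\{\sum_{i=1}^n\varepsilon_if_i(\h)-\lambda\|\h\|^2\Big\}\le\frac1{2\lambda}\sum_{i=1}^n\|\bb_i\|^2E\varepsilon_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\eta_i=\varepsilon_i-\tilde\varepsilon_i$, where $(\tilde\varepsilon_i)$ is an independent copy of $(\varepsilon_i)$. By Jensen's inequality, replacing all $\varepsilon_i$ by $\eta_i$ does not decrease the left side. For any bounded function $D$ and $t\ge0$, symmetry in $\h$ and $\kk$ gives
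\[
\sup_{H}(D+tf_i)+\sup_{H}(D-tf_i)=\sup_{\h,\kk\in H}\big\{D(\h)+D(\kk)+t|f_i(\h)-f_i(\kk)|\big\}.
\]
The right side does not decrease when $f_i$ is replaced by $\h\mapsto\bb_i'\h$. Given $|\eta_i|=t$ and the other $\eta_j$, the variable $\eta_i$ is equally likely to be $t$ or $-t$. We may therefore make this replacement for $i=1,\dots,n$ in turn without decreasing the expected supremum. After completing the square, the result is at most $E\|\sum_i\eta_i\bb_i\|^2/(4\lambda)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H_r=\sqrt n(U_r-\bt_0^e)$ and $\hat\h=\sqrt n(\hat\bt^e-\bt_0^e)$. For $\h\in H_c$, put $t_i=\X_i'\h/\sqrt n$, and let $L_n(\h)$ be the value of \eqref{eq:obj} at $\bt_0^e+\h/\sqrt n$ minus its value at $\bt_0^e$. The derivative of $G_2(t)(t-\hat V_i)-\mathcal G_2(t)$ is $g(t)(t-\hat V_i)$. We thus have the exact decomposition
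\[
L_n(\h)=B_n(\h)-\h'\bxi_n-R_n(\h),
\]
where
\[
B_n(\h)=\sum_{i=1}^n\int_0^{t_i}g(e_i+s)(s-d_i)\,ds,\qquad
R_n(\h)=\sum_{i=1}^n\varepsilon_i\int_0^{t_i}\{g(e_i+s)-g(e_i)\}\,ds.
\]
Since $U_r$ is convex, the $i$th integral in $R_n$ satisfies the hypothesis of Lemma \ref{lem:contraction} on $H_r$ with $\bb_i=w_{r,i}\X_i/\sqrt n$. Apply the lemma to $R_n$ and to $-R_n$, conditionally on the covariates. Both suprema are nonnegative because $R_n(\mathbf 0)=0$, so adding the two bounds gives
\begin{equation}\label{eq:key}
E\sup_{\h\in H_r}\{|R_n(\h)|-\lambda\|\h\|^2\}\le v(r)/\lambda\qquad(0<r\le c,\ \lambda>0).
\end{equation}

\emph{Step 1: the rate.} The matrix $E(\underline g\,\X\X')$ is positive definite by A1, and hence so is $\Lambda$. Let $5\lambda_0$ be the smallest eigenvalue of the former. By Lemma \ref{lem:first} and the law of large numbers, with probability tending to one, for all $\h\in H_c$,
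\[
B_n(\h)\ge\frac12\sum_{i=1}^n\underline g_i\,t_i^2-\frac{\kappa_n\|\h\|}{n}\sum_{i=1}^n\bar g_i\|\X_i\|^2\ge2\lambda_0\|\h\|^2-O_p(1)\|\h\|.
\]
By \eqref{eq:key} with $r=c$ and Markov's inequality, $|R_n(\h)|\le\lambda_0\|\h\|^2+O_p(1)$ on $H_c$. Neither $O_p(1)$ term depends on $\h$, and $\bxi_n=O_p(1)$. Hence, with probability tending to one,
\[
0=L_n(\mathbf 0)\ge L_n(\hat\h)\ge\lambda_0\|\hat\h\|^2-O_p(1)\|\hat\h\|-O_p(1),
\]
which gives $\hat\h=O_p(1)$.

\emph{Step 2: the limit.} Fix $K>0$ and take $r=K/\sqrt n$. For large $n$, $H_r$ is the ball $\|\h\|\le K$. Optimizing $\lambda$ in \eqref{eq:key} and using \eqref{eq:dct}, we get
\[
E\sup_{\|\h\|\le K}|R_n(\h)|\le\inf_{\lambda>0}\{\lambda K^2+v(r)/\lambda\}=2K\sqrt{v(r)}\to0 .
\]
On the same ball, replacing $g(e_i+s)$ by $g(e_i)$ changes $B_n(\h)$ by at most $K(K+\kappa_n)\,n^{-1}\sum_iw_{r,i}\|\X_i\|^2$, which is $o_p(1)$ by \eqref{eq:dct}. What remains is $\sum_ig(e_i)(t_i^2/2-d_it_i)$. By the law of large numbers and Lemma \ref{lem:first}, this is $\h'\Lambda\h/2+o_p(1)$, uniformly on the ball. Thus, for every $K$,
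\begin{equation}\label{eq:quad}
\sup_{\|\h\|\le K}\big|L_n(\h)-\tfrac12\h'\Lambda\h+\h'\bxi_n\big|=o_p(1).
\end{equation}
We finish with the usual comparison, as in \citet[Theorem 5.23]{vdv}. Both $\hat\h$ and $\h^*=\Lambda^{-1}\bxi_n$ are $O_p(1)$, so \eqref{eq:quad} applies at both points. With probability tending to one, $\h^*\in H_c$ and
\[
0\ge L_n(\hat\h)-L_n(\h^*)=\tfrac12(\hat\h-\h^*)'\Lambda(\hat\h-\h^*)+o_p(1).
\]
Therefore $\hat\h=\Lambda^{-1}\bxi_n+o_p(1)$, and \eqref{eq:clt} follows from \eqref{eq:score}.

For the last assertion, a minimizer over $\Theta^e$ that lies in $U_c$ also minimizes over $U_c$. Conversely, \eqref{eq:clt} implies $P(\hat\bt^e\in U_c)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $\tau=1/2$, $G_1(z)=z$, $\mathcal G_2=\exp$ and $a=0$. Let $P(X>x)=x^{-5}$ for $x\ge1$. Let $Y=X\zeta$, where $\zeta$ is independent of $X$ and has the symmetric triangular density on $[-5,7]$. Then $\theta_0^q=1$, $\theta_0^e=-1$, and A1--A3 hold. For $\theta\in U_{1/2}$ we have $G_2(X\theta)=g(X\theta)\le1$. Since $|Y|\le7X$ and $EX^4<\infty$, ($\mathcal M$-1) holds as well.

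With probability tending to one, $\hat\theta^q\in[1/2,3/2]$. In that case $\hat V_i=X_i\min(\hat\theta^q,2\zeta_i-\hat\theta^q)$ lies in $[-23X_i/2,\,3X_i/2]$, and $\hat V_i\ge X_i/2$ if $\zeta_i\ge1$. The $i$th term of \eqref{eq:obj} is $\exp(\theta X_i)(\theta X_i-1-\hat V_i)$. For every $\theta\le0$ it is at least $-1-3X_i/2\ge-3X_i$. At $\theta=1/2$ it is at most $12X_i\exp(X_i/2)$, and at most $-\exp(X_i/2)$ if $\zeta_i\ge1$.

Let $M$ be the second largest of the $X_i$. Given $M$, the largest exceeds $2M$ with probability $2^{-5}$, and independently its $\zeta_i$ is at least $1$ with probability $1/2$. When both events occur, the objective at $\theta=1/2$ is at most
\[
-\exp(M)+12nM\exp(M/2).
\]
With probability tending to one, $M\ge n^{1/6}$ and $3\sum_iX_i\le n^2$. For large $n$ the displayed quantity is then below $-n^2$, while the objective is at least $-n^2$ on $(-\infty,0]$. Hence every minimizer is positive with probability at least $1/64-o(1)$.
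\end{proof}

\end{document}
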